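# Covering and Packing Linear Programs for Very Large Datasets: A (1+ε)-Approximation at the Cost of Sorting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cormode, Karloff and Wirth showed that a set cover with nearly the greedy guarantee can be found for the price of a constant number of disk scans. The linear programming relaxation, which certifies how good a cover is and leads to better ones, has appeared to cost more. With limited memory, standard solvers either make random accesses or read the data a number of times that grows with its size.

We show that, for fixed $\varepsilon$, every explicitly given covering linear program with $N$ nonzeros, and its dual packing program, can be solved deterministically to within $1+\varepsilon$ in $O(\mathrm{sort}(N))$ block transfers. This is a constant number of scans when memory holds $N^{\Omega(1)}$ blocks. Given the matrix by rows and by columns, the same algorithm runs in parallel with $O(N)$ work and polylogarithmic depth. Arithmetic is counted at unit cost, and the hidden factor in transfers and work is $\varepsilon^{-4}\log^3(1/\varepsilon)$. The bounds extend to mixed programs in which each variable lies in a bounded number of packing constraints, and hence to approximating the densest subgraph.

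**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.1.6 [Optimization]: Linear programming

**General Terms:** Algorithms, Theory

**Keywords:** set cover, linear programming, external memory, linear work

## 1. INTRODUCTION

Many optimization tasks on large datasets ask us to meet a collection of demands while using resources sparingly. Given nonnegative matrices $A$ and $P$, the fractional form of such a task is

$$\lambda^*=\min\{\lambda:\ Ax\ge \mathbf 1,\ Px\le\lambda\mathbf 1,\ x\ge0\}.\tag{1}$$

Writing $|v|$ for the sum of the coordinates of a vector $v$, the dual is

$$\lambda^*=\max\{|q|:\ A^{\top}q\le P^{\top}w,\ |w|\le1,\ q,w\ge0\}.\tag{2}$$

We call the rows of $A$ *covering rows* and those of $P$ *packing rows*. Some examples:

- In Set Cover, $A$ records which items lie in which sets, and $P$ is a single row of costs. A dual solution is a checkable lower bound on the cost of every cover.
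- In resource allocation, one maximizes profit subject to capacities. After scaling, every such packing program has the form (2) with a single row in $P$.
- In scheduling, each job is a covering row and each machine is a packing row.
- In graph mining, each edge is a covering row and each vertex is a packing row. Then $\lambda^*$ is the density of the densest subgraph [9].

Cormode, Karloff and Wirth [12] asked how to solve Set Cover when the input resides on disk. Their algorithm has logarithmically many phases, but the sets shrink as they are rewritten, so the total cost is that of a few scans. It has a logarithmic approximation factor, and it keeps the covered items in memory. Their paper closes by asking about universes too large for memory, and about optimization on disk-resident graphs.

We ask whether a few scans suffice to solve the linear program almost exactly. The obstacle is that the data no longer shrink in any evident way. Greedy can forget an item once it is covered, whereas a fractional solver must keep revising the price of every item.

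**Our Contributions.** Our main result is the following. The machine models, in which arithmetic has unit cost, are specified in Section 2.2.

**Theorem 1.** *Fix a constant $d$. Suppose that $A$ and $P$ have $N$ nonzeros in total, that $A$ has no zero row, and that each column of $P$ has between $1$ and $d$ nonzeros. Let $0<\varepsilon\le1/2$ and $L=\varepsilon^{-4}\log^3(1/\varepsilon)$. A deterministic algorithm finds feasible solutions to (1) and (2) whose values are within a factor $1+\varepsilon$ of each other, using*

- *$O(L\cdot\mathrm{sort}(N))$ block transfers in external memory, or*
- *$O(L\cdot N)$ work and $(\varepsilon^{-1}\log N)^{O(1)}$ depth in parallel.*

All four examples have $d=1$. There is no restriction on set sizes, item frequencies or the magnitudes of the entries, and neither the items nor the sets need fit in memory. Alongside the theorem:

- We give a self-reduction that trades accuracy for size. It replaces a program by a few programs that must be solved more accurately, but are much smaller.
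- We find a $(1+\varepsilon)$-approximate densest subgraph within the same bounds.
- For unweighted set systems of bounded VC-dimension, we find an integral cover within a factor $O(\log\mathrm{OPT})$ of optimal in $O(\mathrm{sort}(N))$ expected transfers.

**Outline of the paper.** Section 2 introduces an additive version of the problem and the cost model. Section 3 presents and analyzes the self-reduction. Section 4 converts the additive guarantee into Theorem 1. Section 5 gives the two applications, and Section 6 lists what remains open.

### 1.1 Prior work

Following [12], Blelloch *et al.* obtained nearly the greedy guarantee with linear parallel work [5] and at sorting cost [6]. Recently, Ghaffari and Jiang [16] gave a deterministic parallel algorithm with linear work for a fractional set cover. Its approximation factor is logarithmic in the largest set size; ours is $1+\varepsilon$.

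Parallel $(1+\varepsilon)$-approximation begins with Luby and Nisan [20]. Young [23] treated mixed programs, and Mahoney *et al.* [21] improved the dependence on $\varepsilon$. For fixed $\varepsilon$, the covering solvers of [20, 21] use $O(\log^2N)$ matrix–vector products, giving $O(N\log^2N)$ work and $O(\mathrm{sort}(N)\log^2N)$ transfers. Diakonikolas and Kornowski [13] determine the deterministic complexity in terms of such products up to a logarithmic factor. Our algorithm lies outside that model, since it extracts submatrices. We know of no earlier solver with sorting cost, or with linear work and polylogarithmic depth, even for unweighted fractional Set Cover.

Sequential solvers [2, 19, 24] take nearly linear time and depend better on $\varepsilon$, but they are designed for random access. For densest subgraph, Bahmani *et al.* [4] use logarithmically many rounds, and Grigorescu and Taziki [17] recently achieved linear sequential time.

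In the read-only streaming model, Indyk *et al.* [18] approximate fractional Set Cover in a constant number of passes, using memory larger than the number of sets. Lower bounds show that a constant number of read-only passes requires large memory, even for a logarithmic approximation to Set Cover [8, 3]. Like [12], we avoid these bounds by writing to disk.

Several of our ingredients are borrowed. Multiplicative prices, and increments proportional to the current solution, come from [20, 23]. Averaging prices into a dual solution, using the fact that a variable cannot grow too often, appears in [21]. Treating a few troublesome constraints explicitly follows Clarkson [10]. Paying for accuracy on a shrinking input recalls median elimination [15], and Section 4 uses prune-and-search [22]. What is new is the self-reduction that combines them.

## 2. TECHNICAL BACKGROUND

Throughout, implied constants may depend on $d$.

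### 2.1 Programs with a fallback

The recursion needs a class of programs that contains its own subproblems. A *standard program* and its dual are

$$\min\{c\cdot x:\ Ax\ge\mathbf 1,\ Px\le\mathbf 1\},\qquad \max\{|q|-|w|:\ A^\top q\le c+P^\top w\},$$

with all data and variables nonnegative. We impose three requirements:

- Each column of $P$ has at most $d$ nonzeros.
- Each column has positive cost or a nonzero in $P$.
- We are given a *fallback* $f\ge0$ with $Af\ge\mathbf 1$, $Pf=0$ and $c\cdot f\le1$.

The *size* $N$ is the number of nonzeros in $A$ and $P$. Empty rows and columns are discarded, and their variables are set to zero. A *$\gamma$-solution* is a pair of feasible primal and dual solutions whose values differ by at most $\gamma$.

### 2.2 Memory and disk considerations

In the external memory model [1], memory holds $M$ words and a transfer moves a block of $B$ words. We assume that $N\ge B$ and that $M/B$ exceeds a suitable constant. Sorting takes $O(\mathrm{sort}(N))$ transfers, where

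$$\mathrm{sort}(N)=(N/B)\max\{1,\log_{M/B}(N/B)\}.$$

Our parallel model is the EREW PRAM, with the nonzeros supplied both by row and by column, and the two copies cross-linked. In both models a number occupies one word. The four arithmetic operations and comparisons are exact and have unit cost.

A *sweep* over a program of size $N'$ consists of a constant number of matrix–vector products, coordinatewise operations, sums, median computations and extractions of selected entries. On disk, a sweep costs $O(\mathrm{sort}(N'))$ transfers when $N'\ge B$. In parallel, it takes $O(N')$ work and polylogarithmic depth, by prefix sums and parallel selection [11]. Extraction preserves the cross-linked format.

The *volume* of a computation is the sum of $N'$ over all its sweeps. We will bound the volume and the number of sweeps.

### 2.3 A baseline solution

For a row or column $v$, let $\pi_v$ be the fraction of all $N$ nonzeros that lie in $v$. These weights sum to $1$ over the rows of $A$ and $P$ together, and also over the columns. For a packing row $i$, put $\rho_i=\sum_{j:P_{ij}>0}\pi_j$. The *baseline* $b$ is given by

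$$b_j=\frac{\pi_j}{c_j+\sum_i\rho_iP_{ij}}.$$

It is cheap, and no cheap vector can greatly exceed it on many nonzeros. This does not depend on the fallback.

**Lemma 1.** *We have $c\cdot b\le1$ and $Pb\le\mathbf 1$. For every $x\ge0$,*
$$\sum_j\pi_jx_j/b_j\le c\cdot x+d\,\|Px\|_\infty .$$

*Proof.* The first two claims follow by summing $c_jb_j\le\pi_j$ over all columns, and $P_{ij}b_j\le\pi_j/\rho_i$ over the columns meeting row $i$. The displayed sum equals $c\cdot x+\sum_i\rho_i(Px)_i$, and $\sum_i\rho_i\le d$. □

## 3. OUR NEW APPROACH

### 3.1 Few prices can be large

Iterative solvers take many rounds because a price or a variable may have to grow by a factor polynomial in $N$. Suppose, however, that row $i$ starts at price $\pi_i$ and that the total price stays bounded. Then the rows whose prices have grown by a factor $D$ hold only about a $1/D$ fraction of the nonzeros. Lemma 1 says the same about columns that outgrow the baseline.

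We call such rows and columns *hot*. The others move within a short range, so a number of rounds polynomial in $\varepsilon^{-1}\log D$ is enough for them. In each round we satisfy the hot rows outright, by a recursive call. The shrinkage by $D$ outweighs both the number of calls and the extra accuracy they require.

The difficulty is that the two parts share columns. Slowly changing prices need a cap on each column's increment, but a hot row may need far more than the cap allows. We therefore let a column exceed its cap, while withholding credit for the excess from the slowly priced covering rows. The main task of the analysis is to show that little credit is lost.

### 3.2 The algorithm

The algorithm has two parameters. The first is a power of two $\varepsilon$, smaller than a suitable constant depending on $d$. The second is an integer $\Gamma\ge\log_2(1/\varepsilon)$. Set

$$D=2^\Gamma,\qquad \kappa=\frac{4\Gamma^2}{\varepsilon^2},\qquad W=\frac{2\kappa}{\varepsilon},\qquad T=\frac{\Gamma W}{\varepsilon}=\frac{8\Gamma^3}{\varepsilon^4}.$$

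We maintain a cumulative solution $X$, prices $p_i$ on covering rows, and prices $y_i$ on packing rows. Initially $X=\varepsilon Tb$ and every row $i$ has price $\pi_i$. We then perform $T$ rounds of five steps.

**Step 1: classify.** A row is *hot* if its price exceeds $D\pi_i$. A covering row that is not hot is *retired* if $(AX)_i\ge T$. All other rows are *cold*. Column $j$ is *hot* if $X_j>DTb_j$, and *cold* otherwise. Let $K$ be the set of hot columns, and let $J$ consist of $K$ and all columns that meet a hot row.

**Step 2: price.** Let $\bar p$ and $\bar y$ be the prices with all non-cold coordinates replaced by zero. Define caps, gains and adjusted costs by

$$u=\kappa X/T,\qquad g=A^\top\bar p,\qquad a=c+P^\top\bar y.$$

**Step 3: solve.** As described below, find an $\varepsilon^2$-solution of the *round program*

$$\min\quad a\cdot x+\sum_{i\text{ cold}}p_i\sigma_i+\sum_{j\notin K}g_j\tau_j$$

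over $x,\sigma,\tau\ge0$, subject to

$$\begin{aligned}
(Ax)_i&\ge1 &&\text{for hot covering rows }i &&[q_i]\\
\textstyle\sum_{j\in K}A_{ij}x_j+\sigma_i&\ge1 &&\text{for cold covering rows }i &&[q_i]\\
x_j+\tau_j&\ge u_j &&\text{for }j\notin K &&[r_j]\\
\textstyle\sum_{j\in J}P_{ij}x_j&\le1 &&\text{for packing rows }i &&[w_i].
\end{aligned}$$

Dual variables are shown in brackets, and $q_i=0$ for retired rows. The dual objective is $|q|+\sum_{j\notin K}u_jr_j-|w|$. Dual feasibility gives $q_i\le p_i$ for cold rows, $r_j\le g_j$, and

$$\begin{aligned}
(A^\top q)_j&\le a_j+(P^\top w)_j&&(j\in K),\\
\textstyle\sum_{i\text{ hot}}A_{ij}q_i+r_j&\le a_j+(P^\top w)_j&&(j\notin K).
\end{aligned}\tag{3}$$

**Step 4: top up.** For $j\notin K$ put $v_j=g_j-r_j\ge0$. For each packing row put

$$\delta_i=\varepsilon^{-1}\sum_{j\notin K:\,P_{ij}>0}\tau_jv_j.$$

Call a cold column *full* in this round if $v_j>\varepsilon c_j+(P^\top\delta)_j$. Let $\xi_j=\tau_j$ for full columns and $\xi_j=0$ for all others. Put $\omega=\bar y+w+\delta$.

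**Step 5: update.** Add $x+\xi$ to $X$. The *credit* of a cold covering row is

$$z_i=\sum_{j\notin K}A_{ij}\min(x_j,u_j)+\min\Big(1,\sum_{j\in K}A_{ij}x_j\Big).$$

For cold rows only, set

$$p_i\leftarrow p_i\Big(1+\frac{1-z_i}{W}\Big),\qquad y_i\leftarrow y_i\Big(1+\frac{(Px)_i-1}{W}\Big).$$

A row or column that ceases to be cold never changes status again. With superscripts denoting rounds, the output is

$$\hat x=\frac{X}{(1+6\varepsilon)T}+9\varepsilon f,\qquad
\hat q=\frac{\sum_{t>W}q^t}{(1+5\varepsilon)T},\qquad
\hat w=\frac{\sum_t\omega^t}{T}.$$

**Solving the round program.** Most of this program splits into trivial pieces, which we solve exactly.

- A column $j\notin J$ occurs only in $x_j+\tau_j\ge u_j$. Take $(x_j,\tau_j)=(u_j,0)$ if $g_j>a_j$, and $(0,u_j)$ otherwise. Set $r_j=\min(a_j,g_j)$.
- For a cold covering row that meets no hot column, take $\sigma_i=1$ and $q_i=p_i$.
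- For $j\in J\setminus K$ with $g_j=0$, take $\tau_j=u_j$ and $r_j=0$, and drop that constraint.

What remains is the *core*. Divide each of its constraints $x_j+\tau_j\ge u_j$ by $u_j$, and divide its costs by $Z=9\Gamma^3/\varepsilon^3$. Lemma 7 shows that the result is a standard program. If it is nonempty, we recursively find an $(\varepsilon^2/Z)$-solution and scale back.

### 3.3 Analyzing the algorithm

Lemmas 2–5 apply to any initial sequence of completed rounds. Lemma 7 uses them to show that the next round's recursive call is legitimate.

**The approximation factor.** We first check that topping up is cheap.

**Lemma 2.** *In every round, $c\cdot\xi\le\varepsilon$, $P\xi\le\varepsilon\mathbf 1$ and $|\delta|\le d\varepsilon$. Each column is full in at most $\varepsilon W$ rounds.*

*Proof.* The duality gap is a sum of nonnegative complementary slackness terms, which include the products $\tau_jv_j$. Hence $\sum_j\tau_jv_j\le\varepsilon^2$. This gives $|\delta|\le d\varepsilon$. Full columns have $c_j<v_j/\varepsilon$, so $c\cdot\xi\le\varepsilon$.

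Full columns also have $P_{ij}\delta_i<v_j$. If $\delta_i>0$, then $(P\xi)_i\le\sum_{j\notin K:P_{ij}>0}\tau_jv_j/\delta_i=\varepsilon$. If $\delta_i=0$, then every full column meeting row $i$ has $\tau_j=0$, so $(P\xi)_i=0$.

For a full column, $x_j+\xi_j\ge u_j$. Thus $X_j$ grows by a factor of at least $1+\kappa/T\ge2^{\kappa/T}$. While $j$ is cold, $X_j$ is at most $D/\varepsilon\le2^{2\Gamma}$ times its initial value. So $j$ is full at most $1+2\Gamma T/\kappa=1+\varepsilon W/2\le\varepsilon W$ times. □

**Lemma 3.** *Prices stay positive, and $PX\le(1+6\varepsilon)T\mathbf 1$ throughout. After $T$ rounds, $AX\ge(1-3\varepsilon)T\mathbf 1$.*

*Proof.* We use induction on the rounds. A cold covering row is not retired, so $z_i\le(Au)_i+1\le\kappa+1$. Columns outside $J$ have $x_j\le u_j$, so a packing row has $(Px)_i\le1+(Pu)_i\le1+2\kappa$ by the induction hypothesis.

Every price update therefore has the form $1+\alpha/W$ with $|\alpha|/W\le\varepsilon$. Prices stay positive, and $\ln(1+\alpha/W)\ge(\alpha-\varepsilon|\alpha|)/W$. No price ever exceeds $(1+\varepsilon)D\pi_i\le e^\Gamma\pi_i$. Summing over the rounds in which a given row has been cold,

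$$\sum(\alpha-\varepsilon|\alpha|)\le\Gamma W=\varepsilon T.\tag{4}$$

For a packing row, the summand is at least $(1-\varepsilon)(Px)_i-(1+\varepsilon)$. When the row is hot, all its columns lie in $J$, so $(Px)_i\le1$. Therefore

$$\sum_t(Px^t)_i\le\frac{1+2\varepsilon}{1-\varepsilon}\,T\le(1+4\varepsilon)T.$$

The initial vector and the top-ups each add at most $\varepsilon T$. This completes the induction.

For a covering row, the summand in (4) is at least $(1-\varepsilon)-(1+\varepsilon)z_i$, and $z_i\le(Ax)_i$. When the row is hot, $(Ax)_i\ge1$. A row that never retires thus receives at least $\frac{1-2\varepsilon}{1+\varepsilon}T\ge(1-3\varepsilon)T$. A retired row already has $T$. □

The next lemma accounts for the credit withheld from full columns.

**Lemma 4.** *After any number $t_0\le T$ of rounds,*

$$A^\top\sum_{W<t\le t_0}q^t\ \le\ (1+5\varepsilon)\Big(Tc+P^\top\sum_{t\le t_0}\omega^t\Big).\tag{5}$$

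*Moreover, $\sum_{t\le t_0}|q^t|\le(1+6\varepsilon)T$, and the first $W$ rounds contribute at most $\varepsilon T$ to this sum.*

*Proof.* Fix a column $j$. Put $\psi^t=(1+\varepsilon)c_j+(P^\top\omega^t)_j$ and $\Psi=\sum_{t\le t_0}\psi^t$.

If $j$ is hot in round $t$, then $(A^\top q^t)_j\le\psi^t$ by (3). If $j$ is cold, then by (3) and $q_i\le p_i$, both $(A^\top q)_j$ and $g_j$ are at most

$$\sum_{i\text{ hot}}A_{ij}q_i+g_j\ \le\ a_j+(P^\top w)_j+v_j.$$

The right side is at most $\psi^t$ when $j$ is not full. It is at most $\psi^t+g_j^t$ when $j$ is full.

Suppose $j$ is full in a round $t>W$. A covering price rises by a factor of at most $1+1/W$ per round, and rows only leave the cold class. Hence $g_j^s\ge g_j^t/e$ in each of the preceding $W$ rounds $s$. Column $j$ is cold in all these rounds, and by Lemma 2 it is not full in at least $(1-\varepsilon)W$ of them. In those rounds $\psi^s\ge g_j^s$. Consequently

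$$\Psi\ge(1-\varepsilon)Wg_j^t/e,\qquad\text{so}\qquad g_j^t\le3\Psi/W.$$

There are at most $\varepsilon W$ such rounds $t$. Coordinate $j$ of the left side of (5) is therefore at most $(1+3\varepsilon)\Psi$, which proves (5).

Taking the inner product of (5) with $f$ gives $\sum_{W<t\le t_0}|q^t|\le(1+5\varepsilon)T$. In the first $W$ rounds we have $p_i\le e\pi_i$, so no covering row is hot and $|q^t|\le e$. These rounds contribute at most $eW\le\varepsilon T$. □

Let $\Phi=|p|+|y|$ be the total price, including rows that are no longer cold. Initially $\Phi=1$.

**Lemma 5.** *After any number $t_0\le T$ of rounds,*

$$\sum_{t\le t_0}c\cdot x^t+W\Phi\ \le\ \sum_{t\le t_0}\big(|q^t|-|\omega^t|\big)+(d+2)\varepsilon T.\tag{6}$$

*In particular, $c\cdot X\le2T$ and $\Phi\le2\Gamma/\varepsilon$.*

*Proof.* Let $\Delta\Phi$ be the change in one round. Then

$$\begin{aligned}
c\cdot x+W\Delta\Phi
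&=a\cdot x-|\bar y|+\sum_{i\text{ cold}}p_i(1-z_i)\\
&\le a\cdot x-|\bar y|+\sum_{i\text{ cold}}p_i\sigma_i+\sum_{j\notin K}g_j(\tau_j-u_j)\\
&\le |q|-|w|-|\bar y|+\sum_{j\notin K}u_j(r_j-g_j)+\varepsilon^2\\
&\le|q|-|\omega|+(d+1)\varepsilon.
\end{aligned}$$

The second line uses $\min(x_j,u_j)\ge u_j-\tau_j$ and $\min(1,\sum_{j\in K}A_{ij}x_j)\ge1-\sigma_i$. The third uses the duality gap. The fourth uses $r_j\le g_j$ and $|\delta|\le d\varepsilon$. Summing over the rounds and using $W\le\varepsilon T$ gives (6).

By Lemma 4, the right side of (6) is at most $(1+(d+8)\varepsilon)T$. The initial vector and the top-ups cost at most $2\varepsilon T$ together. Both remaining claims follow for small $\varepsilon$. □

**Lemma 6.** *The output is a $(d+20)\varepsilon$-solution.*

*Proof.* The vector $\hat x$ is feasible by Lemma 3, since $\frac{1-3\varepsilon}{1+6\varepsilon}\ge1-9\varepsilon$. The pair $(\hat q,\hat w)$ is feasible by (5), and the fallback then gives $|\hat q|\le1$. Hence Lemma 4 yields $\sum_t|q^t|/T\le|\hat q|+6\varepsilon$. By (6),

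$$c\cdot\hat x\le\frac1T\sum_tc\cdot x^t+11\varepsilon\le|\hat q|-|\hat w|+(d+19)\varepsilon.\qquad\square$$

**Running time.** The bounds in Lemma 5 keep the core small.

**Lemma 7.** *In every round, the scaled core is a standard program of size $O(\Gamma\varepsilon^{-1}2^{-\Gamma}N)$.*

*Proof.* The hot rows have total weight $\sum\pi_i\le\Phi/D\le2\Gamma/(\varepsilon D)$. By Lemma 1 applied to $X$, with Lemmas 3 and 5, the hot columns have total weight at most $(2+2d)/D$. So the number $E$ of nonzeros lying in a hot row or a hot column is $O(\Gamma\varepsilon^{-1}2^{-\Gamma}N)$.

We have $|J|\le E$. The core has at most $E$ entries from $A$, at most $E$ entries for the variables $\sigma_i$, at most $2|J|$ entries in the cap constraints, and at most $d|J|$ packing entries. Its size is at most $(d+4)E$.

Each $x_j$ in the core retains its packing entries and has $a_j\ge c_j$. Each remaining $\sigma_i$ and $\tau_j$ has positive cost and no packing entry. For the fallback, take $x_j=f_j$, $\sigma_i=1$ and $\tau_j=u_j$. This satisfies every covering constraint and puts no load on any packing row. Since $Pf=0$, we have $a\cdot f=c\cdot f\le1$. Also $g\cdot u=\bar p\cdot Au\le\kappa\Phi$. The unscaled cost is therefore at most $1+(\kappa+1)\Phi\le Z$. □

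**Theorem 2.** *For fixed $d$ and $0<\gamma\le1/2$, a $\gamma$-solution of a standard program can be found deterministically with volume $O(N\gamma^{-4}\log^3(1/\gamma))$, in $(\gamma^{-1}\log 2N)^{O(1)}$ sweeps.*

*Proof.* Each call uses the largest admissible $\varepsilon$ for which Lemma 6 gives the requested accuracy. The top call takes $\Gamma=40\log_2(1/\varepsilon)$. All other calls take $\Gamma=1/\varepsilon$, and so have $T=8\varepsilon^{-7}$.

Apart from its recursive call, a round consists of $O(1)$ sweeps, so we charge a call $TN$. Its at most $T$ children each have $\varepsilon'=\Theta(\varepsilon^5/\Gamma^3)$, and perform $T'=O(\Gamma^{21}\varepsilon^{-35})$ rounds. By Lemma 7, their total charge divided by that of their parent is

$$O\big(\Gamma^{22}\,\varepsilon^{-36}\,2^{-\Gamma}\big).$$

For either choice of $\Gamma$, this is at most $1/2$ once $\varepsilon$ is below a constant. In particular, sizes at least halve and the recursion terminates. The charges form a geometric series, dominated by the top call's $8N\Gamma^3/\varepsilon^4$.

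It remains to count sweeps. By Lemma 7, a call below the top can have a nonempty core only if its parameter satisfies $1/\varepsilon=O(\log 2N)$. Its children then have $1/\varepsilon'=O(\log^8 2N)$. Thus $T=(\gamma^{-1}\log 2N)^{O(1)}$ at every level. Below the top, $T$ at least squares from one level to the next, so the product of these values is at most the square of the last one. The total number of rounds is therefore $(\gamma^{-1}\log 2N)^{O(1)}$. □

**Memory/disk considerations.** Only running sums of $q^t$ and $\omega^t$ need be stored. Since sizes decrease geometrically, a subproblem of size $N'$ needs $O(N')$ words, including its recursive calls. Once it fits in memory, we solve it there and charge its $O(1+N'/B)$ transfers to the sweep that created it.

Every other sweep has $B\le N'=O(N)$, and costs $O(N'\,\mathrm{sort}(N)/N)$ transfers. Hence volume $V$ translates into $O((V/N)\,\mathrm{sort}(N))$ transfers, or into $O(V)$ parallel work. The depth is the number of sweeps times a polylogarithmic factor. The same accounting applies in the next section.

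## 4. FINDING THE SCALE

We return to (1) and (2), discarding columns that have no entry in $A$. Theorem 2 has additive error, which is enough once $\lambda^*$ is known roughly.

**Lemma 8.** *Given $U$ with $\lambda^*\le U\le27\lambda^*$, the solutions promised in Theorem 1 can be found by one application of Theorem 2, with size $O(N)$ and $\gamma=\varepsilon/162$.*

*Proof.* Put $\lambda=U/54$ and $\theta=\lambda/\lambda^*\in[1/54,1/2]$. Consider

$$\min\{s:\ Ax+s\mathbf 1\ge\mathbf 1,\ Px/\lambda\le\mathbf 1\}.$$

This is a standard program with fallback $x=0$, $s=1$, and its optimum is $1-\theta$. From a $\gamma$-solution we obtain $x/(1-s)$, which is feasible for (1) with value at most $\lambda/(\theta-\gamma)$.

The dual part satisfies $\lambda A^\top q\le P^\top w$, $|q|\le1$ and $|q|-|w|\ge1-\theta-\gamma>0$. Hence $|w|\le(\theta+\gamma)|q|$. Also $w\neq0$, because $q\ne0$ and $A$ has no zero row. So $(\lambda q/|w|,\,w/|w|)$ is feasible for (2), with value at least $\lambda/(\theta+\gamma)$. As $\gamma\le\varepsilon\theta/3$, the two values are within a factor $1+\varepsilon$. □

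A plain binary search for $U$ would use more than a constant number of sweeps over the whole input. We instead shrink the input during the search, aiming at first to cover only part of it.

**Lemma 9.** *With volume $O(N)$ and polylogarithmically many sweeps, we can find $x\ge0$ with $\|Px\|_\infty\le25\lambda^*$ such that the rows with $(Ax)_i\ge1$ hold at least $1/25$ of the nonzeros of $A$.*

*Proof.* Let $\mu_i$ be the fraction of the nonzeros of $A$ in row $i$. Define

$$\varphi(\lambda)=\max\Big\{\sum_i\mu_i\min(1,(Ax)_i):\ Px\le\lambda\mathbf 1,\ x\ge0\Big\}.$$

This function is nondecreasing, with $\varphi(0)=0$ and $\varphi(\lambda^*)=1$. It satisfies $\varphi(\alpha\lambda)\le\alpha\varphi(\lambda)$ for $\alpha\ge1$. We can evaluate it to any constant accuracy, together with a near-maximizer, by applying Theorem 2 to

$$\min\{\mu\cdot\sigma:\ Ax+\sigma\ge\mathbf 1,\ Px/\lambda\le\mathbf 1\},$$

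whose fallback is $x=0$, $\sigma=\mathbf 1$.

It suffices to find $\lambda$ with $0.1\le\varphi(\lambda)\le0.9$. Such a $\lambda$ is less than $\lambda^*$. A vector achieving value at least $0.08$ gives coverage at least $0.04$ to rows of total weight at least $0.04$. Multiplying it by $25$ proves the lemma.

*Invariants.* We maintain an interval $I=[l,h]$ with $\varphi(l)\le0.3$ and $\varphi(h)\ge0.7$. Initially $I=[0,\infty]$, where $\varphi(\infty)=1$. These inequalities force $h>2l$.

We also maintain a matrix $A'$, obtained from $A$ by deleting entries, and an offset $\beta$. Initially $A'=A$ and $\beta=0$. Let $\varphi'$ be defined from $A'$ with the original weights $\mu$, omitting rows and columns that are empty in $A'$. Put $\nu_k=1/(40k^2)$. Before step $k$, we will have

$$|\beta+\varphi'-\varphi|\le\sum_{k'<k}\nu_{k'}<0.05\quad\text{on }I.$$

To *probe* a point $\lambda\in I$, evaluate $\beta+\varphi'(\lambda)$ to within $0.05$. This estimates $\varphi(\lambda)$ to within $0.1$. If the estimate lies in $[0.2,0.8]$, we stop. If it is smaller we set $l=\lambda$, and if it is larger we set $h=\lambda$.

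*Step $k$.* Compute $\pi$ and the baseline $b$ for the current matrices, with $c=0$. Give each nonzero of $A'$ the key $1/(A'b)_i$ of its row, and let $\Lambda$ be the median key. Let $R$ be the least power of two that is at least $10d(d+1)/\nu_k$.

Consider in turn the points $\Lambda/R,\,2\Lambda/R,\,4\Lambda/R,\dots,R\Lambda$, and probe each one that is interior to the current $I$. If we do not stop, then afterwards none of them is interior to $I$. Since $h>2l$, one of two cases holds.

*Case 1: $l\ge R\Lambda$.* The rows with key at most $\Lambda$ are covered by $\Lambda b$. By Lemma 1, its load is at most $\Lambda\le\nu_k\lambda$ for every $\lambda\in I$. Delete these rows and add their weight to $\beta$. This raises $\beta+\varphi'(\lambda)$ by an amount between $0$ and $\varphi'((1+\nu_k)\lambda)-\varphi'(\lambda)\le\nu_k$, where $\varphi'$ is taken before the deletion. At least half of the nonzeros of $A'$ disappear.

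*Case 2: $h\le\Lambda/R$.* Let $S$ be the set of rows with key at least $\Lambda$, and put $G_j=\sum_{i\in S}\mu_iA'_{ij}$. Then $\sum_jG_jb_j\le1/\Lambda$. Call column $j$ *heavy* if $G_jb_j>10(d+1)\pi_j/\Lambda$.

The heavy columns have total weight at most $1/(10(d+1))$. The current size is at most $d+1$ times the number of nonzeros of $A'$, so heavy columns hold at most a tenth of those nonzeros. Delete every entry that lies in a row of $S$ and a column that is not heavy. At least $2/5$ of the nonzeros of $A'$ disappear. By Lemma 1, whenever $Px\le h\mathbf 1$, the deleted entries contribute at most

$$\frac{10(d+1)}{\Lambda}\sum_j\frac{\pi_jx_j}{b_j}\le\frac{10d(d+1)h}{\Lambda}\le\nu_k$$

to the objective. So the invariants hold in both cases.

*Cost.* The matrix $A'$ cannot become empty, since $\varphi$ would then vary by at most $0.1$ on $I$. The search therefore stops within $O(\log N)$ steps. Step $k$ makes $O(\log(k+1))$ probes of size $O((3/5)^kN)$, and these volumes sum to $O(N)$. □

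*Proof of Theorem 1.* Find $x$ by Lemma 9. Recursively solve (1), with $\varepsilon=1/2$, on the rows that $x$ does not cover. Let $U'\le2\lambda^*$ be the primal value obtained, or $0$ if no rows remain. The sum of the two solutions covers every row, so $U=\|Px\|_\infty+U'$ lies in $[\lambda^*,27\lambda^*]$. Now apply Lemma 8.

Each recursive instance has at most $24/25$ as many covering nonzeros as its parent, and its size is at most $d+1$ times that number. There are $O(\log N)$ such instances, with total volume $O(N)$. The final application of Lemma 8 has volume $O(LN)$. The bounds on transfers, work and depth follow as in Section 3.3. □

## 5. EXTENSIONS

Two known rounding methods turn Theorem 1 into combinatorial results.

**Dense subgraphs.** The density of a nonempty vertex set $S$ is $|E(S)|/|S|$, where $E(S)$ is the set of edges inside $S$.

**Corollary 1.** *In a graph with $N$ edges and no isolated vertices, a set whose density is within a factor $1+\varepsilon$ of the maximum can be found within the bounds of Theorem 1.*

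*Proof.* Following Charikar [9], use a variable $x_{e,v}$ for each edge $e$ and endpoint $v$. Each edge $e=uv$ requires $x_{e,u}+x_{e,v}\ge1$, and vertex $v$ has load $\sum_ex_{e,v}$. Here $d=1$, and $\lambda^*$ is at least the density of every set.

The dual solution has $q_{uv}\le\min(w_u,w_v)$, $|w|\le1$ and $|q|\ge\lambda^*/(1+\varepsilon)$. With $S_\theta=\{v:w_v>\theta\}$,

$$\int_0^{\max w}\big(|E(S_\theta)|-|q|\,|S_\theta|\big)\,d\theta=\sum_{uv}\min(w_u,w_v)-|q||w|\ge0.$$

So some nonempty $S_\theta$ has density at least $|q|$.

To find one, list the values $w_v$ and $\min(w_u,w_v)$ that lie strictly inside the interval of integration. Split the interval at their median, and keep a part with nonnegative integral. Values no longer inside contribute a constant to the integrand, so they can be summed and dropped. The list halves each time, giving volume $O(N)$. When it is empty, $S_\theta$ is constant inside the interval, and we return that set. □

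**Integral covers.** For an unweighted Set Cover instance, associate with each item the collection of sets that contain it. Suppose that this family of collections has VC-dimension at most a known $V\ge1$.

**Corollary 2.** *A cover of size $O(V\cdot\mathrm{OPT}\cdot\log(2\,\mathrm{OPT}))$ can be found in $O(\mathrm{sort}(N))$ expected transfers.*

*Proof.* We round as in Even *et al.* [14]. Compute a fractional cover $x$ with $k=|x|\le2\,\mathrm{OPT}$. Under the distribution $x/k$, each item's collection has probability at least $1/k$. The net theorem [7] states that, in a family of VC-dimension at most $V$, a sample of $O(Vk\log2k)$ independent draws meets all members of probability at least $1/k$, with probability at least $1/2$.

If this sample size exceeds the number of sets, take all the sets. Otherwise draw the sample, check it with $O(1)$ sorts, and repeat on failure. □

Unlike the greedy guarantee, this approximation factor has no direct dependence on the number of items.

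## 6. CONCLUDING REMARKS

The geometric series behind the disk-friendly greedy algorithm extends to near-optimal solutions of covering and packing programs. What shrinks is the part of the input whose prices or variables have grown large. When $M/B\ge N^{\Omega(1)}$ and $\varepsilon$ is fixed, the cost is $O(N/B)$. This is optimal, since even a diagonal program requires reading its input.

Our constants are large, and we make no claim about practical speed or about bit complexity. The dependence on $\varepsilon$ is worse than that of solvers which allow factors of $\log N$. We also do not obtain these bounds for mixed programs with unbounded $d$. The main obstacle is that the core must retain every packing entry of a column that meets a hot row. Whether such programs can be solved at sorting cost remains open.
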